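# Oracle Bounds on Asymptotic Covariances and their Attainment via Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonconcave penalized likelihood estimators have a smaller asymptotic covariance than the maximum likelihood estimator on coordinate subspaces, and the same covariance elsewhere. We determine how far such an improvement can be carried in a regular parametric model of fixed dimension. Suppose that an estimator is asymptotically normal at every parameter value, with a covariance that is everywhere at most the inverse Fisher information. Then the parameter space is a countable union of compact submodels, at every point of which the covariance is at least the oracle covariance of the submodel. There is no exceptional null set. This bound, together with membership of Baire class one, characterizes the covariance functions of such estimators. Each of them is attained by a local maximizer of a penalized likelihood with a bounded, continuous and generally nonseparable penalty. Up to a factor arbitrarily close to one, oracles for differentiable submodels suffice, while continuously differentiable submodels do not. For a scalar parameter, the superefficiency sets of asymptotically normal estimators are exactly the scattered sets. When normality is relaxed to a Gaussian bound on the tails, we characterize all attainable covariance functions of Baire class one, without any comparison with the inverse information.

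**Key Words:** Baire class one, Fisher information, oracle estimator, penalized likelihood, scattered set, superefficiency, tangent cone.

**Abbreviated title:** Oracle Bounds

## 1 Introduction

The oracle property is a standard justification for selecting variables by penalization. Fan and Li (2001) showed that a likelihood with the SCAD penalty has a local maximizer which behaves, in large samples, like the maximum likelihood estimator (MLE) in the true submodel. They noted that the procedure thereby improves on the MLE, in the manner of Hodges' example. Their submodels are the finitely many coordinate subspaces. One may try to do better by using infinitely many submodels, curved or irregular ones, partial shrinkage, or a mechanism unrelated to submodels. This raises the question of which asymptotic covariance functions can improve on that of the MLE.

The classical results bound the size of the set on which an improvement occurs. This set has Lebesgue measure zero (Le Cam, 1953; Bahadur, 1964; see van der Vaart, 1997). For a scalar parameter, Vovk (2009) proved that it is countable. Another line of work shows that an improvement is paid for at nearby parameter values (Hájek, 1972; Leeb and Pötscher, 2008). In the constructive direction, Wu and Zhou (2016) obtained the oracle property from generalized Hodges estimators. These results do not identify the attainable covariance functions, nor which null or countable sets can occur.

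We answer the question for regular models of fixed dimension, and for estimators that are asymptotically normal at every parameter value and nowhere worse than the MLE. Each such estimator determines a countable list of compact submodels, and it does not beat the oracle for that list at any point. Conversely, every covariance function of Baire class one that lies between such an oracle bound and the inverse information is attained by a penalized likelihood estimator. Within this class, therefore, submodels are the only source of improvement, and penalization can deliver all of it.

In one dimension we characterize all asymptotic variance functions. A set is the superefficiency set of an asymptotically normal estimator if and only if each of its nonempty subsets has an isolated point. This replaces Vovk's countability condition by a necessary and sufficient one. It excludes, for example, the rational numbers.

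Several ingredients are borrowed. The use of the Neyman–Pearson lemma goes back to Bahadur (1964), and Vovk (2009) matched the sample size to the distance between two parameter values. Baire classes and countable unions of closed sets appear in the consistency theory of Le Cam and Schwartz (1960) and of Dembo and Peres (1994). The new step in the lower bound is to make the two-point comparison on sets where the estimator is merely bounded in probability, uniformly. Letting the two points separate then gives an exact constraint at every point.

Section 2 introduces oracle covariances and states the lower bound. The characterization is given in §3.1 and the penalty in §3.2. Differentiable submodels, scalar parameters and tail bounds are treated in §§3.3–3.5. Section 4 contains examples showing that the restrictions in the theorems are needed, and Section 5 concludes. Regularity conditions and proofs are in the Appendix.

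## 2 Oracle covariances and a lower bound

Let $X_1,\dots,X_n$ be a random sample from a density $f(x,\beta)$, where $\beta$ ranges over an open set $\Omega\subset\mathbb R^d$. Write $L_n(\beta)$ for the log-likelihood and $I(\beta)$ for the Fisher information. Conditions (A)–(D) of the Appendix are assumed throughout. Matrix inequalities refer to the positive semidefinite order, and $\mathrm{Id}$ is the identity matrix. Estimators may be randomized, although our constructions use randomization only in Corollary 2.

A positive semidefinite matrix function $V$ on $\Omega$ is called **attainable** if some estimator $T_n$ satisfies

$$\sqrt n(T_n-\beta)\to N\{0,V(\beta)\}\quad\text{in distribution, for every }\beta\in\Omega. \tag{2.1}$$

The lower bound needs less. We say that $T_n$ has **tails bounded by $V$** if, for every $\beta\in\Omega$, $u\in\mathbb R^d$ and $\sigma^2>u^TV(\beta)u$,

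$$\limsup_{n\to\infty}P_\beta\{\sqrt n\,u^T(T_n-\beta)>t\}\le e^{-t^2/(2\sigma^2)}\quad\text{for all large }t. \tag{2.2}$$

This is a directional version of the efficiency criterion of Vovk (2009). It follows from (2.1), and it implies root-$n$ consistency.

### 2.1 Oracles for general submodels

The tangent cone $\mathcal T(F,\beta)$ of a set $F$ at $\beta\in F$ consists of all limits of $c_j(\beta_j-\beta)$ with $c_j\ge0$, $\beta_j\in F$ and $\beta_j\to\beta$. Let the columns of $B$ be a basis of its linear span. The **oracle covariance** of $F$ is

$$V_F(\beta)=B\{B^TI(\beta)B\}^{-1}B^T, \tag{2.3}$$

with $V_F(\beta)=0$ at isolated points. For a smooth submodel this is the usual information bound. For a coordinate subspace it is the covariance in the oracle property of Fan and Li (2001), padded with zeros.

A **list** is a sequence $F_1,F_2,\dots$ of nonempty compact sets whose union is $\Omega$. We call $V$ **compatible** with the list if, for all $k$, $\beta\in F_k$ and $h\in\mathcal T(F_k,\beta)$,

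$$hh^T\le\{h^TI(\beta)h\}\,V(\beta). \tag{2.4}$$

Inequality (2.4) is the information bound for the single direction $h$.

**Lemma 1.** If $V(\beta)\ge V_F(\beta)$, then (2.4) holds on the span of $\mathcal T(F,\beta)$. Conversely, suppose that (2.4) holds on $\mathcal T(F,\beta)$. Then $V(\beta)\ge V_F(\beta)$, provided that $\mathcal T(F,\beta)$ is a linear space or that $V(\beta)\le I^{-1}(\beta)$. When $V(\beta)\le I^{-1}(\beta)$, inequality (2.4) is equivalent to $V(\beta)I(\beta)h=h$.

### 2.2 The lower bound

The mechanism is easiest to see for a normal mean with unit variance. Suppose that, at every point of $F$ and for all $n\ge m$, the estimator is within $m/\sqrt n$ of the truth with probability at least $1/2$. If $\beta$ is a limit point of $F$ from the right, then for any $h>0$ there are sample sizes at which another point of $F$ lies near $\beta+h/\sqrt n$. Under $\beta$, the estimator must visit that point with probability at least about $\Phi(-h)$. For large $h$ this rules out every normal limit with variance below one.

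**Theorem 1. (Oracle bound)** Let $T_n$ be root-$n$ consistent at every $\beta\in\Omega$. There are a list $\{F_k\}$ and constants $C_k$ with the following properties.

(i) For all $k$, $\beta\in F_k$ and $h\in\mathcal T(F_k,\beta)$,
$$\limsup_{n\to\infty}P_\beta\{\|\sqrt n(T_n-\beta)-h\|\le C_k\}\ge\Phi\big(-\{h^TI(\beta)h\}^{1/2}\big).$$

(ii) If $T_n$ has tails bounded by $V$, then $V$ is compatible with the list.

(iii) If in addition $V(\beta)\le I^{-1}(\beta)$ at a point $\beta\in F_k$, then $V(\beta)\ge V_{F_k}(\beta)$.

**Remark 1:** The list depends on the estimator, but one list serves for all $\beta$. The tangent cone at a Lebesgue density point is $\mathbb R^d$, so (ii) gives $V\ge I^{-1}$ almost everywhere. When $d=1$, a point with $V<I^{-1}$ must be isolated in each $F_k$ containing it, so there are only countably many. These are the conclusions of Le Cam and Vovk for asymptotically normal estimators.

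A **differentiable submodel** is a set $M=\Omega\cap\{x+g(x):x\in U\}$, where $U$ is a linear subspace and $g:U\to U^\perp$ is differentiable everywhere. Single points and $\Omega$ itself are included.

**Corollary 1.** If $T_n$ has tails bounded by $V$ and $M$ is a differentiable submodel, then $V\ge V_M$ on a dense, relatively open subset of $M$.

Thus an asymptotically normal estimator can beat the oracle for a coordinate subspace only on a nowhere dense part of that subspace. The case $M=\Omega$ shows that no estimator satisfying (2.1) has the oracle property for all the hyperplanes $\beta_1=r\beta_2$ with rational $r$.

## 3 Attainment via penalized likelihood

### 3.1 The attainable covariance functions

A function is of Baire class one if it is a pointwise limit of continuous functions. Fix any sequence $\lambda_n>0$ with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Given a nonrandom penalty $p_n$, put

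$$Q_n(\beta)=L_n(\beta)-np_n(\beta). \tag{3.1}$$

Let $\hat\beta_n$ maximize $Q_n$ over the closed ball of radius $\lambda_n/2$ around the initial estimator $\bar\beta_n$ of Condition (D). If this ball is not contained in $\Omega$, set $\hat\beta_n=\bar\beta_n$.

**Theorem 2. (Characterization)** Suppose that $0\le V(\beta)\le I^{-1}(\beta)$ for all $\beta\in\Omega$. The following are equivalent.

(i) $V$ is attainable.

(ii) $V$ is of Baire class one, and there is a list $\{F_k\}$ such that $V\ge V_{F_k}$ on $F_k$ for every $k$.

(iii) There are continuous penalties $p_n:\Omega\to[0,\lambda_n^2]$ such that $\hat\beta_n$ satisfies (2.1) and, under every $\beta$, is a local maximizer of $Q_n$ with probability tending to one.

The existence of a list can be checked without constructing one.

**Lemma 2.** A function $V$ is compatible with some list if and only if every nonempty, relatively closed $C\subset\Omega$ has a nonempty, relatively open part on which (2.4) holds for all $h\in\mathcal T(C,\beta)$.

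### 3.2 Construction of the penalty

Assume (ii). Put $J=I^{1/2}$ and $S=(JVJ)^{1/2}$, so that $S$ is of Baire class one and $0\le S\le\mathrm{Id}$. By Lemma 3 in the Appendix, there are continuous symmetric $S_n$ with $0\le S_n\le\mathrm{Id}$ and

$$\sup_{\|x-\beta\|\le\lambda_n}\|S_n(x)-S(\beta)\|\to0\quad\text{for every }\beta. \tag{3.2}$$

Replacing $S_n$ by $(1-n^{-1})S_n+n^{-1}\mathrm{Id}$ makes it invertible. Let $\Sigma_n=J(S_n^{-1}-\mathrm{Id})J\ge 0$, and let $\rho_k(x)$ be the distance from $x$ to $F_k$. The penalty attached to $F_k$ is

$$q_{kn}(x)=\min_{b\in F_k}\Big[\tfrac12(x-b)^T\Sigma_n(b)(x-b)+\{\|x-b\|-\rho_k(x)\}^2\Big]. \tag{3.3}$$

The first term shrinks toward a point $b$ of the submodel. The second keeps $b$ almost as close to $x$ as the nearest such point. With $\chi_{kn}=\min\{1,(2-\rho_k/\lambda_n)_+\}$, define

$$p_n(x)=\sum_{k=1}^n\chi_{kn}(x)\prod_{j<k}\{1-\chi_{jn}(x)\}\,\min\{q_{kn}(x),\lambda_n^2\}. \tag{3.4}$$

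The weights sum to at most one and give priority to the first nearby submodel. Hence $p_n$ is continuous and $0\le p_n\le\lambda_n^2$.

**Remark 2:** Where $V$ is nonsingular, $\Sigma_n$ converges to a matrix $\Sigma$, and $V=(I+\Sigma)^{-1}I(I+\Sigma)^{-1}$. This is the sandwich form in Theorem 2 of Fan and Li (2001). Unlike their penalties, (3.4) depends on the model and need not be a sum over coordinates. We make no claim that it produces exact zeros.

### 3.3 Differentiable submodels

The sets in a list may be irregular, and an attainable $V$ may lie strictly between the two bounds. At an arbitrarily small cost, it can be replaced by the oracle covariance of differentiable submodels.

**Theorem 3.** Let $V\le I^{-1}$ be attainable and let $0<\varepsilon<1$. There are a list $\{K_k\}$, differentiable submodels $M_k\supset K_k$ and an attainable $V^*\le I^{-1}$ such that
$$V^*=V_{M_k}\text{ on }K_k\text{ for every }k,\qquad(1-\varepsilon)V^*\le V\text{ on }\Omega.$$

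Examples 4.1 and 4.2 show that one can neither require continuous differentiability nor take $\varepsilon=0$.

### 3.4 Scalar parameters

A set is **scattered** if each of its nonempty subsets has an isolated point. For instance, $\{0\}\cup\{1/j:j\ge1\}$ is scattered, while the rationals and the Cantor set are not.

**Corollary 2.** Let $d=1$. A function $V:\Omega\to[0,\infty)$ is attainable if and only if it is of Baire class one and $\{\beta:V(\beta)<I^{-1}(\beta)\}$ is scattered. For every scattered $E\subset\Omega$, the function equal to $0$ on $E$ and to $I^{-1}$ elsewhere is attainable.

### 3.5 Tail bounds

When $d\ge2$, an estimator may gain in one direction by losing in another. Under the criterion (2.2), Theorem 1(ii) describes these exchanges exactly.

**Theorem 4.** Let $V$ be a positive semidefinite matrix function. Assume either that $V$ is of Baire class one or that $V\le I^{-1}$ everywhere. Then some estimator has tails bounded by $V$ if and only if $V$ is compatible with some list.

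## 4 Examples

In this section the observations are $N_2(\beta,\mathrm{Id})$ and $\Omega=\mathbb R^2$. Oracle covariances are then orthogonal projections. Let $r_1,r_2,\dots$ enumerate the rationals in $(0,1)$.

**Example 4.1.** (Continuously differentiable submodels do not suffice) Put $w(x)=x^2\sin(1/x)$, with $w(0)=0$, and $g(x)=\sum_j2^{-j}w(x-r_j)$. Since $w'$ is bounded, $g$ is differentiable, and $g'$ is discontinuous at every $r_j$. Let $\Gamma$ be the graph of $g$ over $[0,1]$. Take $V$ to be the projection onto the tangent line on $\Gamma$, and $\mathrm{Id}$ elsewhere. Derivatives are of Baire class one. Hence Theorem 2 applies, with a list consisting of $\Gamma$ and closed discs in its complement, and $V$ is attainable.

Any $V^*$ as in Theorem 3 has rank at most one on $\Gamma$. By the Baire category theorem, some $K_k$ contains an arc of $\Gamma$, so $M_k$ is a curve containing that arc. If $M_k$ were continuously differentiable, $g'$ would be continuous on an interval, which is false.

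**Example 4.2.** (Partial shrinkage is sometimes essential) Now let $\Gamma$ be the graph of $\sum_j2^{-j}|x-r_j|$ over $[0,1]$. It has a corner above each $r_j$ and a tangent line above each irrational point. Choose distinct points $\gamma_j$ of the second kind, dense in $\Gamma$, with unit normals $\nu_j$. Put $V(\gamma_j)=\mathrm{Id}-2^{-j}\nu_j\nu_j^T$, and $V=\mathrm{Id}$ elsewhere. This function is of Baire class one, being a uniform limit of functions that are constant off finite sets. It is attainable, with a list as in Example 4.1.

Suppose that $V^*\le V$ is attainable and takes only projections as values. Its trace is an integer-valued function of Baire class one, and hence is constant on some arc of $\Gamma$. The arc contains some $\gamma_j$, so the constant is at most one. A subarc lies in one member of the list that Theorem 1 provides for $V^*$. At a corner inside this subarc the tangent cone spans the plane, so $V^*=\mathrm{Id}$ there. This is a contradiction.

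**Example 4.3.** (The comparison with the MLE is needed) Let $V_0=\mathrm{diag}(3/2,1/2)$ and $v_k=(\sqrt3/2,(-1)^k/2)^T$. Both $v_k$ and $V_0^{-1/2}v_k$ have length one. Choose an orthogonal $O_k$ taking the first to the second, and put $A_k=V_0^{1/2}O_k$. Then $A_kv_k=v_k$ and $A_kA_k^T=V_0$. Consider the compact set
$$C=\Big\{\sum_{k\ge1}\omega_k4^{-k^2}v_k:\ \omega_k\in\{0,1\}\Big\}.$$
Define $k=k(n)$ by $4^{k(k-1)}\le\sqrt n<4^{k(k+1)}$, and let $b_n$ be a point of $C$ nearest to $\bar X$. Set $T_n=b_n+A_k(\bar X-b_n)$ if $\|\bar X-b_n\|\le n^{-1/4}$, and $T_n=\bar X$ otherwise.

Off $C$, the limit law is $N(0,\mathrm{Id})$. For $\beta\in C$ we have $\|b_n-\beta\|=O_P(n^{-1/2})$. Since $\sqrt n\,4^{-(k-1)^2}\to\infty$, the first $k-1$ digits of $b_n$ and $\beta$ agree with probability tending to one. Since $\sqrt n\,4^{-(k+1)^2}\to0$, the difference $b_n-\beta$ is then a multiple of $v_k$ plus $o(n^{-1/2})$. Therefore
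$$T_n-\beta=A_k(\bar X-\beta)+o_P(n^{-1/2}),$$
and the limit law is $N(0,V_0)$.

Every list has a member containing a relatively open part of $C$. Changing single digits shows that the tangent cone spans the plane there. The oracle variance of the second coordinate is thus $1$, while $T_n$ achieves $1/2$. So Theorem 1(iii) fails without the assumption $V\le I^{-1}$.

## 5 Conclusion

In regular models of fixed dimension, the asymptotic covariance functions that improve on the MLE are exactly the functions of Baire class one lying between the inverse information and the oracle covariance of a countable list. Penalized likelihood attains all of them. Like the oracle property itself, these statements concern fixed parameter values and give no uniform control of the risk. For $d\ge2$, covariance functions that are not everywhere below the inverse information have been characterized only under the tail criterion (2.2). We leave open which of them admit exactly normal limits.

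## Appendix: Proofs

**Regularity Conditions:**

(A) The densities $f(\cdot,\beta)$ have a common support. At every $\beta$ the score has mean zero, and its covariance $I(\beta)$ equals $-E_\beta\nabla^2\log f(X,\beta)$.

(B) $I(\beta)$ is finite, positive definite and continuous on $\Omega$.

(C) Every $\beta$ has a neighborhood on which, for almost all $x$, the function $\log f(x,\cdot)$ is three times differentiable, with third derivatives bounded by a $P_\beta$-integrable function of $x$.

(D) Some $\Omega$-valued estimator $\bar\beta_n$ is root-$n$ consistent at every $\beta$.

Apart from the continuity of $I$ and the initial estimator, these are the conditions of Fan and Li (2001), imposed at every point. By Scheffé's lemma, the law of the sample is continuous in $\beta$ in total variation. Taylor's theorem and the law of large numbers give, under $P_\beta$,

$$\Big|L_n(\beta+h/\sqrt n)-L_n(\beta)-z_n^TJ(\beta)h+\tfrac12\|J(\beta)h\|^2\Big|\le\epsilon_n\|h\|^2\quad\text{for }\|h\|\le\sqrt n\lambda_n, \tag{A.1}$$

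where $J=I^{1/2}$, $\epsilon_n=o_P(1)$ and $z_n\to N(0,\mathrm{Id})$ in distribution. Maximizers and nearest points are always chosen measurably.

We use two results from real analysis.

1. A map from a subset of a Euclidean space into a Euclidean space is of Baire class one if and only if preimages of open sets are $F_\sigma$, that is, countable unions of closed sets (Kechris, 1995, §24). The class is therefore preserved by composition with continuous maps, and by patching along a countable partition into $F_\sigma$ sets.

2. Let $D\subset\mathbb R^m$ be closed, let $g:D\to\mathbb R$, and let $a:D\to\mathbb R^m$ be of Baire class one. Suppose that, for each $x\in D$, $g(x')-g(x)-a(x)^T(x'-x)=o(\|x'-x\|)$ as $x'\to x$ in $D$. Then $g$ has an everywhere differentiable extension to $\mathbb R^m$ with gradient $a$ on $D$ (Aversa, Laczkovich and Preiss, 1985; see also Koc and Zajíček, 2012).

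Compactness of the unit sphere also gives

$$\operatorname{dist}\{b-\beta,\mathcal T(F,\beta)\}=o(\|b-\beta\|)\quad\text{as }b\to\beta\text{ in }F. \tag{A.2}$$

**Proof of Lemma 1:**

By the Cauchy–Schwarz inequality, $u^TV_Fu$ is the maximum of $(u^Th)^2$ over $h$ in the span of $\mathcal T(F,\beta)$ with $h^TIh\le1$. Thus $V\ge V_F$ is equivalent to (2.4) on the span. This settles the first assertion and the case of a linear cone.

Suppose that $V\le I^{-1}$, and put $R=JVJ$ and $w=Jh$. Then $0\le R\le\mathrm{Id}$, and (2.4) reads $ww^T\le\|w\|^2R$. This implies $w^T(\mathrm{Id}-R)w\le0$, and hence $Rw=w$. Conversely, $Rw=w$ implies $ww^T\le\|w\|^2R$ by the spectral theorem. The solutions of (2.4) therefore form the linear space $\{h:VIh=h\}$, which contains the span whenever it contains the cone. ∎

**Proof of Theorem 1:**

For $m=1,2,\dots$, let
$$G_m=\{\beta\in\Omega:\ P_\beta(\sqrt n\|T_n-\beta\|\le m)\ge1/2\text{ for all }n\ge m\}.$$
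These sets cover $\Omega$, by root-$n$ consistency. They are closed in $\Omega$. Indeed, if $\beta_j\in G_m$ and $\beta_j\to\beta$, continuity in total variation gives $P_\beta(\sqrt n\|T_n-\beta\|\le m+\eta)\ge1/2$ for every $n\ge m$ and $\eta>0$, and we let $\eta\downarrow0$. Intersecting the $G_m$ with compact sets exhausting $\Omega$ gives a list. For a member $F_k$ obtained from $G_m$, put $C_k=m+1$.

Part (i) is immediate for $h=0$. Otherwise, choose $\beta_j\in F_k\setminus\{\beta\}$ tending to $\beta$ in the direction of $h$. Put $n_j=\lceil\|h\|^2/\|\beta_j-\beta\|^2\rceil$, so that $\sqrt{n_j}(\beta_j-\beta)\to h$. For large $j$, the event $E_j=\{\sqrt{n_j}\|T_{n_j}-\beta_j\|\le m\}$ has $P_{\beta_j}$-probability at least $1/2$.

Let $\Lambda_j=L_{n_j}(\beta_j)-L_{n_j}(\beta)$ and $\tau^2=h^TI(\beta)h$. By (A.1), $\Lambda_j\to N(-\tau^2/2,\tau^2)$ under $P_\beta$. By Le Cam's third lemma, $\Lambda_j\to N(\tau^2/2,\tau^2)$ under $P_{\beta_j}$. With $c=\tau^2/2$, the Neyman–Pearson inequality gives
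$$P_{\beta_j}(E_j)-e^cP_\beta(E_j)\le P_{\beta_j}(\Lambda_j>c)-e^cP_\beta(\Lambda_j>c)\to\tfrac12-e^c\Phi(-\tau).$$
Hence $\liminf_jP_\beta(E_j)\ge\Phi(-\tau)$. For large $j$, the event $E_j$ implies $\|\sqrt{n_j}(T_{n_j}-\beta)-h\|\le m+1$. This proves (i).

For (ii), take $u$ with $u^Th>0$ and $\sigma^2>u^TV(\beta)u$. Applying (i) to $th$ and using (2.2), we obtain, for large $t$,
$$\Phi(-t\tau)\le\exp\big[-\{t\,u^Th-(C_k+1)\|u\|\}^2/(2\sigma^2)\big].$$
Take logarithms, divide by $t^2$ and let $t\to\infty$. This yields $(u^Th)^2\le\sigma^2\tau^2$. Letting $\sigma^2\downarrow u^TV(\beta)u$ gives (2.4). Part (iii) follows from Lemma 1. ∎

**Proof of Corollary 1:**

The set $M$ is closed in $\Omega$. By the Baire category theorem, the interiors of the sets $M\cap F_k$ relative to $M$ have a dense union. At a point of such an interior, the linear space $\mathcal T(M,\beta)$ is contained in $\mathcal T(F_k,\beta)$. Apply Theorem 1(ii) and Lemma 1. ∎

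**Proof of Lemma 2:**

Given a compatible list, the Baire category theorem provides a relatively open part of $C$ inside one $F_k$. On that part, $\mathcal T(C,\beta)\subset\mathcal T(F_k,\beta)$.

For the converse, call a compact set *good* if (2.4) holds on its tangent cone at each of its points. Let $O$ be the union of all open subsets of $\Omega$ that are covered by countably many good sets. By the Lindelöf property, $O$ is itself so covered. Suppose that $C=\Omega\setminus O$ is nonempty, and let $C\cap N$, with $N\subset\Omega$ open, be the part given by the hypothesis. It is a countable union of compact sets, all of which are good. Since $N\subset O\cup(C\cap N)$, it follows that $N\subset O$, a contradiction. ∎

**Lemma 3.** Let $A$ be a function of Baire class one on $\Omega$, with values in a closed convex subset $\mathcal C$ of a Euclidean space. There are continuous $A_n:\Omega\to\mathcal C$ such that $\sup_{\|x-\beta\|\le\lambda_n}\|A_n(x)-A(\beta)\|\to0$ for every $\beta$.

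**Proof of Lemma 3:**

Take continuous $A^{(m)}\to A$, and project their values onto $\mathcal C$. Let $H_m$ be increasing compact sets with union $\Omega$. Choose $\delta_m>0$ so that $\|A^{(m)}(x)-A^{(m)}(\beta)\|\le1/m$ whenever $\beta\in H_m$ and $\|x-\beta\|\le\delta_m$. Put $A_n=A^{(m(n))}$, where $m(n)\to\infty$ so slowly that $\lambda_n\le\delta_{m(n)}$ for large $n$. ∎

**Proof of Theorem 2:**

Clearly (iii) implies (i). Assume (i). For fixed $u$, the function $g_n(\beta)=E_\beta\cos\{\sqrt n\,u^T(T_n-\beta)\}$ is continuous, and
$$-2\log\max\{g_n(\beta),1/n\}\to u^TV(\beta)u.$$
By polarization, $V$ is of Baire class one. Theorem 1 supplies the list, and (ii) follows.

Now assume (ii) and use the penalty (3.4). Fix $\beta$, and let $k$ be the first index with $\beta\in F_k$. Below, $J$ and $S$ without arguments are evaluated at $\beta$. The earlier members of the list are at a positive distance from $\beta$. Hence, for large $n$,
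$$p_n(x)=\min\{q_{kn}(x),\lambda_n^2\}\quad\text{for }\|x-\beta\|\le\lambda_n,$$
and in particular $p_n(\beta)=0$. We study $\pi_n(h)=np_n(\beta+h/\sqrt n)$ by epi-convergence, as in Geyer (1994).

For symmetric $A\ge0$, define
$$\psi(A,w)=\sup_y\big(y^Tw-\tfrac12y^TAy\big)-\tfrac12\|w\|^2.$$
This function is jointly lower semicontinuous. It equals $\frac12w^T(A^{-1}-\mathrm{Id})w$ when $A$ is invertible, and for every $A\ge0$,

$$\psi(A,Ay)=\tfrac12y^TAy-\tfrac12\|Ay\|^2. \tag{A.3}$$

If $Aw_0=w_0$, shifting $y$ by $w_0$ shows that $\psi(A,w+w_0)=\psi(A,w)$. For $t\in\mathcal T(F_k,\beta)$, Lemma 1 gives $S^2Jt=Jt$, and so $SJt=Jt$. Therefore

$$\psi\{S,J(h-t)\}=\psi(S,Jh)\quad\text{for }t\in\mathcal T(F_k,\beta). \tag{A.4}$$

*Step 1. If $h_n\to h$ along a subsequence, then $\liminf\pi_n(h_n)\ge\psi(S,Jh)$ along it.*

We may assume that $\pi_n(h_n)$ has a finite limit. Since $n\lambda_n^2\to\infty$, the truncation at $\lambda_n^2$ is eventually inactive. Let $b_n$ attain the minimum in (3.3) at $x_n=\beta+h_n/\sqrt n$, and put $t_n=\sqrt n(b_n-\beta)$. Then
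$$\pi_n(h_n)=\psi\{S_n(b_n),J(b_n)(h_n-t_n)\}+\{\|h_n-t_n\|-\sqrt n\rho_k(x_n)\}^2.$$
Both terms are nonnegative and $\sqrt n\rho_k(x_n)\le\|h_n\|$, so $t_n$ is bounded. Along a further subsequence, $t_n\to t\in\mathcal T(F_k,\beta)$. The claim follows from (3.2), lower semicontinuity and (A.4).

*Step 2. Let $h=J^{-1}Sz$ with $z\in\mathbb R^d$. Every subsequence has a further subsequence along which there are $h_n\to h$ with $\limsup\pi_n(h_n)\le\psi(S,Jh)$.*

Let $b_n$ be a point of $F_k$ nearest to $\beta+h/\sqrt n$. Then $t_n=\sqrt n(b_n-\beta)$ has norm at most $2\|h\|$, and we may assume that $t_n\to t\in\mathcal T(F_k,\beta)$. Put $y=z-Jt$, so that $Sy=J(h-t)$. Define
$$h_n=t_n+J(b_n)^{-1}S_n(b_n)y,$$
which tends to $h$. The function $\|x-b_n\|-\rho_k(x)$ has Lipschitz constant $2$ and vanishes at $x=\beta+h/\sqrt n$. Using $b_n$ in (3.3) therefore gives
$$\pi_n(h_n)\le\psi\{S_n(b_n),S_n(b_n)y\}+4\|h_n-h\|^2.$$
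By (A.3) and (A.4), the right side tends to $\psi(S,Sy)=\psi(S,Jh)$.

*Step 3. The limit of $\hat h_n=\sqrt n(\hat\beta_n-\beta)$.*

With probability tending to one, the ball defining $\hat\beta_n$ contains $\beta$ and lies within distance $\lambda_n$ of it. Since $p_n\ge0=p_n(\beta)$, we then have $L_n(\hat\beta_n)\ge L_n(\beta)$. By (A.1), $\hat h_n=O_P(1)$. Hence, with probability tending to one, $\hat\beta_n$ is interior to the ball and is a local maximizer of $Q_n$.

We claim that $\hat h_n-J^{-1}Sz_n\to0$ in probability. If not, there are $\eta>0$, a subsequence and sample outcomes along which

- $\epsilon_n\to0$ and $\sqrt n(\bar\beta_n-\beta)$ is bounded;
- $z_n\to z$ and $\hat h_n\to h^*$, with $\|h^*-J^{-1}Sz\|\ge\eta$.

The points $\beta+h_n/\sqrt n$ of Step 2 eventually lie in the ball, so their values of $Q_n$ are at most $Q_n(\hat\beta_n)$. Write $w=Jh^*$. By (A.1), Steps 1 and 2, and (A.3),
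$$z^Tw-\tfrac12\|w\|^2-\psi(S,w)\ \ge\ z^TSz-\tfrac12\|Sz\|^2-\psi(S,Sz)=\tfrac12z^TSz.$$
By the definition of $\psi$, this says that $y=z$ maximizes $y^Tw-\frac12y^TSy$. Thus $w=Sz$, a contradiction.

It follows that $\hat h_n$ is asymptotically normal with covariance $J^{-1}S^2J^{-1}=V(\beta)$. ∎

**Proof of Theorem 3:**

Let $\{F_k\}$ be the list in Theorem 2(ii), put $R=JVJ$, and choose $\delta>0$ with $4d\delta<\varepsilon$. Since $R$ is of Baire class one, $\Omega$ is covered by compact sets $C_1,C_2,\dots$, on each of which $R$ varies by at most $\delta$ in operator norm.

Choose $t_i\in(1-\varepsilon,1)$ at distance more than $2\delta$ from the eigenvalues of $R$ at one point of $C_i$. Then $t_i$ is at distance more than $\delta$ from the eigenvalues throughout $C_i$. On the $F_\sigma$ set $C_i\setminus\bigcup_{j<i}C_j$, let $P$ be the spectral projection of $R$ for the eigenvalues above $t_i$. There $P$ is a continuous function of $R$, so $P$ is of Baire class one on $\Omega$.

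Put $V^*=J^{-1}PJ^{-1}$ and $U(\beta)=J(\beta)^{-1}\operatorname{range}P(\beta)$. Then $V^*\le I^{-1}$ and $(1-\varepsilon)V^*\le V$, and $V^*(\beta)$ is the matrix (2.3) for the space $U(\beta)$. By Lemma 1, every $h\in\mathcal T(F_k,\beta)$ satisfies $RJh=Jh$. Hence

$$\mathcal T(F_k,\beta)\subset U(\beta). \tag{A.5}$$

Thus $V^*\ge V_{F_k}$ on $F_k$, and $V^*$ is attainable by Theorem 2.

It remains to find the submodels. The orthogonal projection $\Pi(\beta)$ onto $U(\beta)$ is of Baire class one. Let $\Pi_1,\Pi_2,\dots$ be dense among the orthogonal projections. Each set $\{\beta:\|\Pi(\beta)-\Pi_l\|<1/4\}$ is a countable union of compact sets $D$. For such $l$ and $D$, and for $k,m\ge1$, consider the compact set of those $\beta\in F_k\cap D$ for which
$$\|(\mathrm{Id}-\Pi_l)(b-\beta)\|\le\tfrac12\|b-\beta\|\quad\text{for all }b\in F_k\text{ with }\|b-\beta\|<1/m.$$
By (A.2) and (A.5), these countably many sets cover $\Omega$. Cut each of them into finitely many compact pieces $K$ of diameter less than $1/m$.

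On such a piece, $\|\Pi_l(b-\beta)\|\ge\frac12\|b-\beta\|$. So $K$ is the graph of a Lipschitz map $g$ over the compact set $\Pi_lK$. Since $\|\Pi(\beta)-\Pi_l\|<1$, the space $U(\beta)$ is the graph of a linear map $a(\beta)$ over the range of $\Pi_l$. This map depends continuously on $\Pi(\beta)$, and hence is of Baire class one as a function of $\Pi_l\beta$. By (A.2) and (A.5), $a(\beta)$ is a derivative of $g$ at $\Pi_l\beta$ relative to $\Pi_lK$.

Apply the extension theorem of Aversa, Laczkovich and Preiss to each coordinate of $g$. The graph of the extension gives a differentiable submodel $M\supset K$ with $\mathcal T(M,\beta)=U(\beta)$ for $\beta\in K$. Hence $V_M=V^*$ on $K$. ∎

**Proof of Corollary 2:**

Let $E=\{V<I^{-1}\}$. For $h\ne0$, inequality (2.4) holds exactly when $\beta\notin E$. We first show that a compatible list exists if and only if $E$ is scattered.

If $E$ has a nonempty subset without isolated points, the closure of that subset in $\Omega$ violates the criterion of Lemma 2. Now let $E$ be scattered, and let $C$ be nonempty and relatively closed. If $C$ has an isolated point, that point meets the criterion. Otherwise $E\cap C$ is not dense in $C$, because a dense subset of $C$ has no isolated point. A relatively open part of $C$ then misses $E$, and the criterion again holds.

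Necessity now follows from Theorem 1 and the first paragraph of the proof of Theorem 2, whose Baire class argument does not use $V\le I^{-1}$.

For sufficiency, Theorem 2 and Lemma 1 give an estimator $\hat\beta_n$ attaining $\min(V,I^{-1})$. Let $A_n\ge0$ approximate $(V-I^{-1})_+$ as in Lemma 3, and let $\xi$ be an independent standard normal variable. Then $\hat\beta_n+\{A_n(\hat\beta_n)/n\}^{1/2}\xi$ attains $V$.

Finally, let $E$ be any scattered set, and take a list compatible with the function in the last assertion. The points of $E\cap F_k$ are isolated in $F_k$. So $E$ is countable and each $F_k\setminus E$ is closed. Both $E$ and its complement are thus $F_\sigma$, and the function is of Baire class one. ∎

**Proof of Theorem 4:**

Necessity is Theorem 1(ii). For sufficiency, let $\{F_k\}$ be a compatible list, and let $\tilde\beta_n$ be the estimator that Theorem 2 provides for $I^{-1}$. Select the first $F_k$ with $k\le n$ that is within distance $\lambda_n$ of $\tilde\beta_n$, and call it $F$. If there is none, put $T_n=\tilde\beta_n$. Under $P_\beta$, with probability tending to one, $F$ is the first member of the list containing $\beta$. We work on this event.

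Write $|x|_n=\{n\,x^TI(\tilde\beta_n)x\}^{1/2}$. Let $b_n$ be a point of $F$ nearest to $\tilde\beta_n$ in this norm, and put
$$D_n=|\tilde\beta_n-b_n|_n\le Z_n=|\tilde\beta_n-\beta|_n.$$
Then $Z_n^2\to\chi^2_d$ in distribution. We construct $T_n$ so that, for every $u$, with $s=\{u^TV(\beta)u\}^{1/2}$,

$$\sqrt n\,u^T(T_n-\beta)\le sZ_n+C(1+Z_n^{3/4})+o_P(1). \tag{A.6}$$

Here and below, $C$ denotes a constant depending on $\beta$ and $u$. Since $\log P(\chi^2_d>t^2)\sim-t^2/2$, inequality (A.6) implies (2.2).

*Case 1: $V\le I^{-1}$.* Let $N_n=\{b\in F:|\tilde\beta_n-b|_n\le1+D_n^2\}$, which contains $b_n$. Let $T_n$ be the projection of $\tilde\beta_n$, in the norm $|\cdot|_n$, onto the convex hull of $N_n$.

If $\beta\in N_n$, then $|T_n-\beta|_n\le Z_n$. Otherwise $D_n\le Z_n^{1/2}$, and $|T_n-\beta|_n\le Z_n+Z_n^{1/2}$. The points of $\sqrt n(N_n-\beta)$ are uniformly $O_P(1)$. By (A.2), $\sqrt n(T_n-\beta)$ is therefore within $o_P(1)$ of the span of $\mathcal T(F,\beta)$. By Lemma 1, (2.4) holds on this span, and (A.6) follows.

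*Case 2: $V$ is of Baire class one.* We use a weighted form of the classical proof of the extension theorem of Kirszbraun (1934). Let $V_n\ge0$ approximate $V$ as in Lemma 3. Put
$$W_n=V_n(\tilde\beta_n)+(1+D_n)^{-2}I^{-1}(\tilde\beta_n),\qquad|x|_*=(n\,x^TW_n^{-1}x)^{1/2}.$$
Now let $N_n=\{b\in F:\|b-\tilde\beta_n\|\le\lambda_n\}$, which contains $\beta$ and $b_n$ with probability tending to one. On this compact set define the continuous function
$$\ell(a)=\max_{b\in N_n}\frac{|a-b|_*^2}{|a-b|_n^2+1}\le(1+D_n)^2.$$
Let $T_n$ be the unique minimizer over $x\in\mathbb R^d$ of
$$\max_{a\in N_n}\big\{|x-a|_*^2-\ell(a)(|a-\tilde\beta_n|_n^2+1)\big\}.$$

By the first-order condition, $T_n=\sum_i\alpha_ia_i$ is a finite convex combination of points attaining the maximum. Put $e_i=a_i-\tilde\beta_n$ and $m_{ij}=\min\{\ell(a_i),\ell(a_j)\}$. The matrix $(m_{ij})$ is positive semidefinite, being a covariance matrix of Brownian motion. By the Schur product theorem, $\sum_{i,j}\alpha_i\alpha_jm_{ij}\langle e_i,e_j\rangle_n\ge0$. Consequently,
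$$\sum_i\alpha_i|T_n-a_i|_*^2=\tfrac12\sum_{i,j}\alpha_i\alpha_j|a_i-a_j|_*^2\le\tfrac12\sum_{i,j}\alpha_i\alpha_jm_{ij}(|e_i-e_j|_n^2+1)\le\sum_i\alpha_i\ell(a_i)(|e_i|_n^2+1).$$
So the minimum value is at most zero, which means that

$$|T_n-a|_*^2\le\ell(a)(|a-\tilde\beta_n|_n^2+1)\quad\text{for all }a\in N_n. \tag{A.7}$$

We next show that $\ell(\beta)\le1+o_P(1)$. For each fixed $M$ there is $\delta>0$ such that, with probability tending to one, $D_n\le M$ implies $W_n\ge V(\beta)+\delta\,\mathrm{Id}$. By (2.4), every $h\in\mathcal T(F,\beta)$ satisfies
$$h^T\{V(\beta)+\delta\,\mathrm{Id}\}^{-1}h\le h^TI(\beta)h.$$
The assertion follows from (A.2), because $D_n=O_P(1)$ and $N_n$ shrinks to $\beta$.

Taking $a=\beta$ in (A.7) now gives
$$\sqrt n\,u^T(T_n-\beta)\le(u^TW_nu)^{1/2}|T_n-\beta|_*\le\Big(s+\frac C{1+D_n}\Big)(Z_n+1)+o_P(1).$$
This proves (A.6) when $D_n\ge Z_n^{1/4}$.

When $D_n<Z_n^{1/4}$, take $a=b_n$ in (A.7) to obtain $\sqrt n\,u^T(T_n-b_n)\le C(1+D_n)^2$, with probability tending to one. By (A.2) and (2.4),
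$$\sqrt n\,u^T(b_n-\beta)\le s(Z_n+D_n)+o_P(1).$$
Adding the two bounds gives (A.6). ∎
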